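# Branching cascades of nonlinear filters: upper and lower bounds on the cost of nearly spherical neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract** Density filters that imitate max or min operators imprint their neighborhood shape on the design. This shape can be made round by cascading filters with simple neighborhoods, but the stages then need at least $\varepsilon^{-1/2}$ vertices in total to approximate a ball with relative error $\varepsilon$. We show that this polynomial barrier disappears when the cascade may branch and reuse intermediate fields. In every fixed dimension $d\ge2$, the smallest translation-invariant network of shifts and additions whose neighborhood has an $\varepsilon$-round convex hull has size $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$. On a Cartesian grid, we obtain $fW$-mean filters whose neighborhood is a ball of radius $r$ up to any fixed fraction of an element width. They use $2^{O(\sqrt{\log r})}$ additions per element and no subtractions, which is optimal among such networks apart from the constant in the exponent. The weights are positive but not equal, and the results are asymptotic.

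**Keywords** Topology optimization · Nonlinear filters · Mathematical morphology · Parametric shortest paths · Computational complexity

## 1 Introduction

Material distribution topology optimization relies on filtering to obtain mesh-independent designs. Many nonlinear filters, including those of Sigmund (2007) and Svanberg and Svärd (2013), are $fW$-mean filters $F(\rho)=f^{-1}(Wf(\rho))$, where $W$ is a nonnegative matrix with unit row sums (Wadbro and Hägg 2015). When the mean is close to a maximum or a minimum, the filter is governed by the shape of the neighborhood on which the weights are positive. An isotropic length scale calls for a ball.

Hägg and Wadbro (2017, Section 4.1) propose to produce round shapes by cascading simple ones, for instance four rotated cubes in place of a sphere. They also point out that both moving sums and the FFT can be sensitive to round-off errors. We ask how far the cascade idea can be taken when additions are the only operations on the transformed densities.

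Cascades of segments or boxes produce zonotopes, and such decompositions are well established in image processing (Adams 1993; Jensen et al. 2019). The number of segments needed to approximate the ball in $\mathbb R^d$ with error $\varepsilon$ is of order $\varepsilon^{-2(d-1)/(d+2)}$. The lower bound is due to Bourgain et al. (1989), and the matching upper bound to Matoušek (1996) and Siegel (2023). Whatever the stage shapes, counting vertices gives the lower bound $\varepsilon^{-1/2}$. Decomposition into chords (Urbach and Wilkinson 2008) does reuse intermediate fields, but it needs an operation for each chord. For a radius of $r$ elements and an error of one element, all these methods have a cost per element that grows as a power of $r$.

A cascade that branches is a directed acyclic graph, and the support function of its neighborhood is the value of a parametric longest path problem. The closest earlier work comes from that subject. Gusfield (1980) showed that, with one parameter, the value function of a graph of size $s$ has at most $s^{O(\log s)}$ linear pieces. Carstensen (1983) showed that this order is attained; see also Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). Hrubeš and Yehudayoff (2021) treat related questions for Newton polytopes. These results concern the number of pieces. We are not aware of an earlier construction in which superpolynomially many pieces approximate a circle or a sphere to a corresponding accuracy.

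Theorem 1 in Section 2 provides such a construction in every dimension, together with lower bounds. Section 3 transfers it to Cartesian grids, and Section 4 describes how the resulting filters and their sensitivities are evaluated.

## 2 Approximation of the ball by branching cascades

### 2.1 Networks and their neighborhoods

Throughout, $d\ge2$ is fixed, $B$ is the closed unit ball of $\mathbb R^d$, and $\log$ has base two. The letters $c$ and $C$ denote positive constants that depend only on $d$.

A *network* is a finite directed acyclic multigraph with a source, a sink, and a vector label on each edge. Its *size* is the number of edges. Its *neighborhood shape* $\mathcal N$ is the set of *path sums*, that is, sums of labels along paths from the source to the sink. We discard edges and nodes that lie on no such path.

To use a network as a filter, place the field $f(\rho)$ at the source. Each edge shifts a field by its label, and each node adds the fields that reach it. The sink then holds a positively weighted sum of $f(\rho)$ over a translate of $\mathcal N$.

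Connecting networks in series gives the Minkowski sum of their shapes, and connecting them in parallel gives the union. A network built from single edges by these two operations is *series–parallel*. An ordinary cascade is of this kind, with one bundle of parallel edges for each stage. We call a network *$\varepsilon$-round* if

$$(1-\varepsilon)B\subset\operatorname{conv}\mathcal N\subset B. \tag{1}$$

The holes in $\mathcal N$ will be filled in Section 3.

**Theorem 1** *Let $0<\varepsilon\le1/2$.*

*(a) There is an $\varepsilon$-round network of size at most $2^{C\sqrt{\log(1/\varepsilon)}}$.*

*(b) Every $\varepsilon$-round network has size at least $2^{\frac15\sqrt{\log(1/\varepsilon)}}$.*

*(c) Every $\varepsilon$-round series–parallel network has size at least $\varepsilon^{-1/2}$.*

The new part is (a), which is proved in Sections 2.2–2.4. Part (b) follows by Gusfield's argument and part (c) by a standard vertex count.

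*Proof of (b) and (c)* Project all labels orthogonally onto a plane. By (1), every direction in the plane is within the angle $\arccos(1-\varepsilon)\le\pi\sqrt\varepsilon$ of a vertex of the projected convex hull. This polygon therefore has at least $\varepsilon^{-1/2}$ vertices. In the plane, the number of vertices is subadditive both under Minkowski sums and under convex hulls of unions, which proves (c).

Now consider any $\varepsilon$-round network. It has size $s\ge2$ and at most $s+1$ nodes. For each pair of nodes, form the convex hull of the projected sums along paths between them with at most $2^k$ edges. Let $v_k$ be the largest number of vertices of such a hull. Then $v_0\le s$, and splitting paths at a middle node gives $v_{k+1}\le2(s+1)v_k$. Hence

$$\varepsilon^{-1/2}\le v_{\lceil\log s\rceil}\le(2s+2)^{2+\log s}\le2^{9(\log s)^2},$$

which proves (b). □

*Remark 1* Replacing a stage of a cascade by the vertex set of its convex hull does not change $\operatorname{conv}\mathcal N$. Part (c) thus also bounds the total number of vertices in any cascade of polytopal neighborhoods.

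### 2.2 A network for the parabola

A *subcube* of $\{0,\dots,2^p-1\}$ is a subset obtained by prescribing some, possibly none, of the $p$ binary digits.

**Lemma 1** *Let $p\ge1$ and let $\mathcal C$ be a subcube of $\{0,\dots,2^p-1\}$. For some $\Gamma\le2^{C\sqrt p}$, there is a network of size at most $\Gamma$, with labels $(x,y)$ satisfying $|x|\le\Gamma2^p$ and $|y|\le\Gamma4^p$, that has the following properties. Each point $(k,k^2)$ with $k\in\mathcal C$ is a path sum, and every other path sum $(X,Y)$ satisfies*

$$Y-X^2\ge\max\left\{\tfrac14,\ \Gamma^{-1}\operatorname{dist}(X,\mathcal C)^2\right\}. \tag{2}$$

The proof appends one large digit at a time, using three copies of the previous network. This scheme is modeled on the recursions of Carstensen (1983) and Mulmuley and Shah (2001). We need a version in which the points lie exactly on a parabola and each digit can fill a fixed fraction of its range.

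*Proof* We use auxiliary graphs with entries $0,\dots,w$, exits $0,\dots,w$, and labels $(x,y,z)$. For a path from entry $a$ to exit $b$ with sum $(X,Y,Z)$, put

$$\Delta=Y-X^2,\qquad E=Z-aX.$$

Given a set $\mathcal K$ of integers, call the path *regular* if $a=b$, $X\in\mathcal K$, and $\Delta=E=0$. For $A\ge1$, the graph has *type* $(\mathcal K,w,A)$ if each entry has a regular path with $X=k$ for each $k\in\mathcal K$, and all irregular paths satisfy

$$\Delta\ge\tfrac14,\qquad |E|\le2w\Delta,\qquad \operatorname{dist}(X,\mathcal K)^2\le A\Delta. \tag{3}$$

The last two inequalities hold trivially for regular paths. Joining each entry $a$ to exit $a$ by an edge with label zero gives type $(\{0\},w,1)$.

*The recursive step.* Suppose that a graph of type $(\mathcal K,2w,A)$ is given, where $w\ge1$ is an integer. Let $R=256w$ and $\emptyset\ne D\subset\{0,\dots,w-1\}$. We construct a graph of type $(R\mathcal K+D,w,54A)$.

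Take three copies of the given graph. For $0\le a\le w$, join a new entry $a$ to entry $a$ of copy 1. For each $\delta\in D$, join exit $b$ of copy 1 to entry $b+\delta$ of copy 2, and exit $b$ of copy 2 to entry $b-\delta$ of copy 3, whenever these entries exist. The new exits are exits $0,\dots,w$ of copy 3.

Suppose that a path crosses copy $j$ from $a_j$ to $b_j$, with sum $(X_j,Y_j,Z_j)$ in the old labels. Write

$$\delta=a_2-b_1,\quad \delta'=b_2-a_3,\quad \mu=\tfrac12(2a_2-a_1-a_3),\quad \bar X=\tfrac13(X_1+X_2+X_3).$$

Choose the new labels so that the sum along the path is

$$\begin{aligned}
X&=R\bar X+\mu,\\
Y&=\tfrac13R^2(Y_1+Y_2+Y_3)+R(2Z_2-Z_1-Z_3)+\tfrac12(\delta^2+\delta'^2),\\
Z&=RZ_1+b_1\delta.
\end{aligned} \tag{4}$$

This is possible because each term is either linear in the labels of one copy or determined by one connecting edge. With $\xi_j=X_j-\bar X$ and $Q=\frac13\sum_j(\Delta_j+\xi_j^2)$, expansion of (4) gives

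$$\begin{aligned}
\Delta={}&R^2Q+R(2E_2-E_1-E_3)+R(2a_2\xi_2-a_1\xi_1-a_3\xi_3)\\
&+\tfrac12(\delta^2+\delta'^2)-\mu^2,\\
E={}&R(E_1+a_1\xi_1)+b_1\delta-a_1\mu.
\end{aligned} \tag{5}$$

First suppose that $Q=0$. The three subpaths are then regular, with a common value $X_j=k$. Thus $\mu=(\delta+\delta')/2$, $b_3=a_1+\delta-\delta'$, and

$$X=Rk+\tfrac12(\delta+\delta'),\qquad \Delta=\tfrac14(\delta-\delta')^2,\qquad E=\tfrac12a_1(\delta-\delta').$$

If $\delta=\delta'$, the path is regular. All required regular paths arise in this way, since $a_1+\delta\le2w$. If $\delta\ne\delta'$, then $|\delta-\delta'|\ge1$ and (3) holds for the new type.

Next suppose that $Q>0$. Either a subpath is irregular or the $X_j$ are integers that are not all equal. In both cases $Q\ge1/12$. Consequently,

$$|\xi_j|\le\sqrt{3Q}\le6Q,\qquad \sum_j|E_j|\le12wQ,\qquad \mu^2\le4w^2\le48w^2Q.$$

Inserting these bounds in (5), we find

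$$\Delta\ge(R^2-72Rw-48w^2)Q\ge\tfrac12R^2Q\ge\tfrac14,$$

$$|E|\le18RwQ+4w^2\le19RwQ\le2w\Delta.$$

Moreover,

$$\operatorname{dist}(X,R\mathcal K+D)\le R|\xi_1|+R\sqrt{A\Delta_1}+3w\le3R\sqrt{3AQ},$$

and the square of the right side is at most $54A\Delta$. This completes the step.

*Iteration.* Start with type $(\{0\},2^J,1)$ and apply the step with $w=2^{J-1},\dots,2,1$. The radices are $2^{J+7},\dots,2^8$. Choose the least $J$ for which their product is at least $2^p$. Then $J=O(\sqrt p)$, and the product is at most $2^{p+J+7}$.

Each step triples the size and adds $O(4^J)$ edges, so the final size is $2^{O(J)}$. If $M$ is the product of the radices used so far, induction in (4) gives $|x|\le M$, $|y|\le2^JM^2$, and $|z|\le2^JM$ for all labels. Take entry 0 as the source and exit 0 as the sink, and drop the third coordinate.

In this mixed radix system, $\mathcal C$ is described by a separate condition on each digit. Fixing the leading eight bits of each digit splits $\mathcal C$ into at most $256^J$ sets $k_0+\mathcal K$, where $\mathcal K$ is of the form just constructed. To translate by $k_0$, replace each label $(x,y)$ by $(x,y+2k_0x)$ and append an edge labeled $(k_0,k_0^2)$. This leaves $Y-X^2$ unchanged. Connecting the translated networks in parallel proves the lemma. □

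### 2.3 From the parabola to analytic functions

Squares and sawtooth functions are familiar building blocks in neural network approximation (Yarotsky 2017), where they are combined with coefficients of both signs. Here all combinations must be nonnegative. We therefore represent each function as a perturbation of a large multiple of a paraboloid.

Let $m=d-1$ and $q(t)=|t|^2/2$ for $t\in\mathbb R^m$. In this subsection, labels are affine functions of $t$. The *value* $V(t)$ of a network is the maximum of its path sums at $t$. Series connection adds values, parallel connection takes their maximum, and multiplying all labels by a nonnegative number scales the value.

Let $L$ be a large integer. A quantity is *moderate* if its modulus is at most $2^{C\sqrt L}$. A network is moderate if its size and the coefficients of its labels are moderate. All statements below are uniform: the constant in a conclusion depends only on $d$ and on the constants in the hypotheses. We nest these statements only a bounded number of times.

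For $t\in[0,1)^m$, let $b_{l,\nu}(t)$ be the $l$th binary digit of $t_\nu$. We call $l$ the *level* of the position $(l,\nu)$. Put $h_l=2^{-l}$, let $\omega_l$ be $t$ with each coordinate truncated after $l$ digits, and let $\theta_l=t-\omega_l$.

Set $g=\lceil\log(8L)\rceil\le L$. Let $\mathcal G$ be the set of $t\in[1/4,3/4)^m$ such that, for every $\nu$ and every $1\le l\le L$, the digits $b_{l+1,\nu},\dots,b_{l+g,\nu}$ are not all equal. In each coordinate this condition excludes a set of measure at most $L2^{1-g}\le1/4$. Hence $\mathcal G$ has measure at least $4^{-m}$.

A function $\varphi:[0,1)^m\to\mathbb R$ is *realizable* if there are moderate numbers $\Lambda,\Gamma\ge0$ and a moderate network whose value satisfies

$$V\le\Lambda q+\varphi\ \text{ on }[0,1)^m,\qquad V\ge\Lambda q+\varphi-\Gamma4^{-L}\ \text{ on }\mathcal G. \tag{6}$$

*Basic networks.* Let $\eta=2^{-2L}$. Apply Lemma 1 with $p=2L$, and replace each label $(x,y)$ by the function $\eta xu-\eta^2y/2$ of a real variable $u$. A path sum becomes

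$$\tfrac12u^2-\tfrac12(u-\eta X)^2-\tfrac12\eta^2(Y-X^2).$$

Let $U$ be a union of moderately many scaled subcubes $\eta\mathcal C$. By (2) and parallel connection, there is a moderate network whose value satisfies

$$\tfrac12u^2-\tfrac12\operatorname{dist}(u,U)^2\le V_U(u)\le\tfrac12u^2-\kappa\operatorname{dist}(u,U)^2\qquad(u\in\mathbb R), \tag{7}$$

where $\kappa>0$ is independent of $U$ and $1/\kappa$ is moderate.

Take $U_0=\eta\mathbb Z\cap[1/4,3/4)$, which consists of two scaled subcubes, and put $V_0(t)=\sum_\nu V_{U_0}(t_\nu)$. Then

$$V_0\le q\ \text{ on }\mathbb R^m,\qquad V_0\le q-\frac\kappa{16}\ \text{ outside }[0,1)^m,\qquad V_0\ge q-m4^{-L}\ \text{ on }\mathcal G. \tag{8}$$

By adding a multiple of $V_0$, we can raise $\Lambda$ in (6) to any larger moderate number. Directly from the definition, the following functions are realizable:

- affine functions with moderate coefficients;
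- linear combinations of moderately many realizable functions with moderate nonnegative coefficients;
- functions that differ uniformly from a realizable function by at most a moderate multiple of $4^{-L}$.

The next lemma lets a network branch on the digits of $t$.

**Lemma 2** *Let $S$ be a set of $O(\sqrt L)$ positions with levels at most $i\le L$, and let $\sigma(t)\in\{0,1\}^S$ list the corresponding digits of $t$. For each $\sigma\in\{0,1\}^S$, let $\varphi_\sigma$ be realizable with $|\varphi_\sigma|\le Ah_i^2$, where $A$ is moderate. Then $t\mapsto\varphi_{\sigma(t)}(t)$ is realizable.*

*Proof* Given a position $(l,\nu)$ and $b\in\{0,1\}$, let $U$ consist of the points of $\eta\mathbb Z\cap[0,1)$ whose $l$th digit is $b$ and whose next $g$ digits are not all equal. This is a union of fewer than $2^g$ scaled subcubes. Obtain $T_{l,\nu,b}$ from $V_0$ by replacing its $\nu$th term with $V_U(t_\nu)$.

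By (7), we always have $T_{l,\nu,b}\le q$. If $b_{l,\nu}(t)\ne b$, then $\operatorname{dist}(t_\nu,U)\ge2^{-l-g}$, so that $T_{l,\nu,b}\le q-\kappa4^{-l-g}$ at $t$. If $b_{l,\nu}(t)=b$ and $t\in\mathcal G$, then $\operatorname{dist}(t_\nu,U)\le\eta$, so that $T_{l,\nu,b}\ge q-m4^{-L}$ at $t$.

Let $V_\sigma$ realize $\varphi_\sigma$, with a common $\Lambda$. Put $\lambda=2A4^g/\kappa$ and

$$V=\max_\sigma\Bigl(V_\sigma+\lambda\sum_{(l,\nu)\in S}T_{l,\nu,\sigma_{l,\nu}}\Bigr).$$

Since $2^{|S|}$ is moderate, this is the value of a moderate network. A branch with $\sigma\ne\sigma(t)$ is at most

$$(\Lambda+\lambda|S|)q+Ah_i^2-2Ah_i^2\le(\Lambda+\lambda|S|)q+\varphi_{\sigma(t)}$$

at $t$. The branch $\sigma=\sigma(t)$ satisfies both inequalities in (6), with $\Lambda+\lambda|S|$ in place of $\Lambda$. □

**Lemma 3** *For $1\le i\le L$ and each $\nu$, the functions $h_i\theta_{i,\nu}$ and $-h_i\theta_{i,\nu}$ are realizable.*

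*Proof* We first show that $-\operatorname{dist}(t_\nu,a+H\mathbb Z)^2$ is realizable whenever $H$ is moderate and $H\ge2^{-L}$. We may assume that $-H\le a<0$. Let $p$ be the least integer with $(2^p-2)H\ge1$. Then $p\le L+2$ and $2^pH\le4H+2$.

Apply Lemma 1 to the full set $\{0,\dots,2^p-1\}$. Replace each label by $Hx(u-a)-H^2y/2$, and append an edge labeled $au-a^2/2$. The network is moderate, and its path sums are

$$\tfrac12u^2-\tfrac12(u-a-HX)^2-\tfrac12H^2(Y-X^2).$$

Since $\operatorname{dist}(u,a+H\mathbb Z)\le H/2$, inequality (2) shows that the value on $[0,1]$ is exactly $\frac12u^2-\frac12\operatorname{dist}(u,a+H\mathbb Z)^2$. Put $u=t_\nu$, add $V_{U_0}$ in the other coordinates, and double all labels. This proves the claim.

We now suppress the index $\nu$. Let $|\gamma|\le2L$ and $1\le l\le L$, and let $K$ be the least power of two with $K\ge2L+2$. Since $|\theta_l-\gamma h_l/2|\le Kh_l/2$,

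$$\gamma h_l\theta_l-\theta_l^2=\tfrac14\gamma^2h_l^2-\operatorname{dist}\bigl(t,\ \omega_l+\tfrac12\gamma h_l+Kh_l\mathbb Z\bigr)^2. \tag{9}$$

The progression in (9) depends on at most $\log K$ digits, namely the last ones of $\omega_l$. For each fixed progression, the right side is realizable and has modulus at most $K^2h_l^2$. By Lemma 2, the left side is realizable.

A second application of Lemma 2, to the digit $b_l$, shows that each term of the sum over $l$ in

$$\pm h_i\theta_i-\theta_i^2+\sum_{l=i+1}^L\Bigl((l-i)\,b_l\,(h_l^2+2h_l\theta_l)-\theta_l^2\Bigr) \tag{10}$$

is realizable. Hence so is (10). Because $b_l(h_l^2+2h_l\theta_l)=\theta_{l-1}^2-\theta_l^2$, expression (10) telescopes to $\pm h_i\theta_i-(L-i+1)\theta_L^2$. The last term has modulus at most $L4^{-L}$. □

**Lemma 4** *Let $\varphi$ be holomorphic with $|\varphi|\le C$ on the polydisc $\{|t_\nu|<4\text{ for all }\nu\}$, and real at real points. Then its restriction to $[0,1)^m$ is realizable.*

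*Proof* Put $P_i=\varphi(\omega_i)+\nabla\varphi(\omega_i)\cdot\theta_i$. Then $P_0$ is affine and $|\varphi-P_L|\le C4^{-L}$. It therefore suffices to realize $P_i-P_{i-1}$ for $1\le i\le L$. If $b\in\{0,1\}^m$ is the vector of digits at level $i$, then

$$P_i-P_{i-1}=h_i^2\,\alpha_b(\omega_{i-1})+h_i\,\beta_b(\omega_{i-1})\cdot\theta_i, \tag{11}$$

where

$$\alpha_b(z)=\frac{\varphi(z+h_ib)-\varphi(z)-h_i\nabla\varphi(z)\cdot b}{h_i^2},\qquad \beta_b(z)=\frac{\nabla\varphi(z+h_ib)-\nabla\varphi(z)}{h_i}.$$

Let $\psi$ be $\alpha_b$ or a component of $\beta_b$. It is holomorphic and bounded, uniformly in $i$, on the closed polydisc of radius 2. As a function of the digits of level below $i$, it has a multilinear expansion

$$\psi(\omega_{i-1})=\sum_Sc_S\prod_{(l,\nu)\in S}b_{l,\nu}. \tag{12}$$

Let $\|S\|$ be the sum of the levels in $S$, and let $k_\nu$ be the number of positions in $S$ with coordinate $\nu$. Then $\sum_\nu k_\nu(k_\nu+1)/2\le\|S\|$.

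The coefficient $c_S$ is a mixed finite difference of $\psi$ at zero, with a step $2^{-l}$ in coordinate $\nu$ for each $(l,\nu)\in S$. Cauchy's estimate on $[0,1]^m$ and the inequality $k!\le2^{k(k+1)/4}$ yield

$$|c_S|\le C2^{-\|S\|}\prod_\nu k_\nu!\le C2^{-\|S\|/2}.$$

The terms of (12) with $\|S\|>8L$ thus contribute at most

$$C4^{-L}\sum_S2^{-\|S\|/4}\le C4^{-L}\prod_{l\ge1}(1+2^{-l/4})^m=O(4^{-L}),$$

and we discard them. The remaining sets have $|S|=O(\sqrt L)$. With $x=L^{-1/2}$, their number is at most

$$e^{8Lx}\prod_{l\ge1}(1+e^{-lx})^m\le e^{8Lx+m/x}=e^{(8+m)\sqrt L}.$$

Up to an error $O(4^{-L})$, expression (11) is therefore a sum of moderately many functions of the following kind. Each equals $c_Sh_i^2$ or $c_Sh_i\theta_{i,\nu}$ when the digits in $S$ are all one and the digits at level $i$ equal $b$, and it vanishes otherwise. Lemmas 2 and 3 show that these functions are realizable. □

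### 2.4 Construction of a round network

*Proof of Theorem 1(a)* For $0<\zeta\le(32m)^{-1/2}$, define $\varphi$ by

$$\sqrt{1+2\zeta^2q(t)}=1+\zeta^2\bigl(q(t)+\zeta^2\varphi(t)\bigr). \tag{13}$$

With $q$ extended to complex arguments as a polynomial, $\varphi$ satisfies the hypotheses of Lemma 4 uniformly in $\zeta$. For all real $t$, we also have $\varphi(t)\ge-|t|^4/8$.

Let $V$ and $\Lambda$ satisfy (6) for this function. Their moderate bounds are independent of $\zeta$. Assume that $\zeta^2\Lambda\le1/2$, and form the network with value

$$\widetilde V=(1-\zeta^2\Lambda)V_0+\zeta^2V.$$

Its path sums are affine functions $X\cdot t-Y$ with $|X|,|Y|\le T$, for a moderate $T$ that is independent of $\zeta$. We claim that, for suitable $\zeta$,

$$\widetilde V(t)\le q(t)+\zeta^2\varphi(t)\qquad\text{whenever }|t|\le2T. \tag{14}$$

On $[0,1)^m$, this follows from (6) and (8). Outside this cube, (8) gives $\widetilde V\le q-\kappa/32+\zeta^2V$. On $|t|\le2T$, the function $V-\varphi$ has a moderate upper bound independent of $\zeta$. We can therefore fix $\zeta$, with $1/\zeta$ moderate, so that (14) and the earlier restrictions hold and $\zeta^2T\le1/2$.

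Replace each label $x\cdot t-y$ by the vector $(\zeta x,-\zeta^2y)\in\mathbb R^d$, and append an edge labeled $(0,1)$. The path sums become $v=(\zeta X,1-\zeta^2Y)$. For $u(t)=(\zeta t,1)$, equation (13) gives

$$\max_v v\cdot u(t)=1+\zeta^2\widetilde V(t),\qquad |u(t)|=1+\zeta^2\bigl(q(t)+\zeta^2\varphi(t)\bigr). \tag{15}$$

Each $v$ is a positive multiple of $u(t^*)$, where $t^*=X/(1-\zeta^2Y)$ satisfies $|t^*|\le2T$. By (14) and (15),

$$|v|\,|u(t^*)|=v\cdot u(t^*)\le|u(t^*)|.$$

Thus all path sums lie in $B$.

By the lower bounds in (6) and (8), there is a moderate $\Gamma$ such that the support function of the path sums is at least $1-\Gamma4^{-L}$ in every direction $u(t)/|u(t)|$ with $t\in\mathcal G$. These directions make up a fraction at least $c\zeta^m$ of the unit sphere.

Choose a $4^{-L}$-net of the sphere with at most $(3\cdot4^L)^d$ points. Take $\lceil CL\zeta^{-m}\rceil$ independent uniformly random rotations. For large enough $C$, a union bound shows that, with positive probability, the rotated sets of directions cover the net. Fix such rotations and connect the rotated networks in parallel.

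The resulting network has moderate size, and its path sums lie in $B$. Their support function is 1-Lipschitz, so it is at least $1-(\Gamma+1)4^{-L}$ on the whole sphere. Taking $L=\lceil\log(1/\varepsilon)\rceil+L_0$, with $L_0$ sufficiently large in terms of $d$, gives (1). □

## 3 Round neighborhoods in the discretized case

We identify the element centroids of a Cartesian grid with points of $\mathbb Z^d$. The labels must now be integer vectors, and the neighborhood must have no holes. For a radius $r$ and a tolerance $\tau$, both measured in element widths, we require that

$$\mathbb Z^d\cap rB\subset\mathcal N\subset(r+\tau)B. \tag{16}$$

**Theorem 2** *For $r\ge2$ and $0<\tau\le r/2$, there is a network with integer labels that satisfies (16) and has size at most*

$$C\log r+(1+\tau^{-d})\,2^{C\sqrt{\log(r/\tau)}}. \tag{17}$$

*For fixed $\tau>0$ and $r\to\infty$, the least size of such a network is $2^{\Theta(\sqrt{\log r})}$, whereas series–parallel networks need size $\Omega(\sqrt r)$.*

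*Proof* The convex hull of $\mathbb Z^d\cap rB$ contains $(r-\sqrt d)B$ when $r>\sqrt d$. After scaling, a network that satisfies (16) is thus $\varepsilon$-round with $\varepsilon=(\tau+\sqrt d)/(r+\tau)$. Both lower bounds follow from Theorem 1.

*Filling the interior.* For the upper bound, put $\delta=\tau/(10d)$ and $\varepsilon=\delta/(2r)$. Let $\mathcal N_0$ be the shape supplied by Theorem 1(a), and set $P=\operatorname{conv}\mathcal N_0$ and $\lambda=1/(d+1)$. By Carathéodory's theorem, each point of $P$ is a convex combination of points of $\mathcal N_0$ in which some coefficient is at least $\lambda$. Hence

$$P\subset\lambda\mathcal N_0+(1-\lambda)P.$$

Let $I=O(\log(1/\varepsilon))$ satisfy $(1-\lambda)^I\le\varepsilon$. Connect in series copies of the network scaled by $r\lambda(1-\lambda)^j$ for $0\le j<I$. The result has size $s\le2^{C\sqrt{\log(r/\tau)}}$. Its path sums lie in $rB$, and every point of $rB$ is within $2\varepsilon r=\delta$ of one of them.

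*Rounding to a fine grid.* Put $K=\lceil s/\delta\rceil$ and round the labels to $K^{-1}\mathbb Z^d$. Each coordinate of a path sum changes by at most $\delta$. Let $k$ be the least integer with $(2^k-1)/K\ge2\delta$. Then $(2^k-1)/K\le5\delta$.

For each coordinate vector $e_\nu$ and each $0\le j<k$, append a stage of three parallel edges labeled $0$ and $\pm2^je_\nu/K$. These stages generate all points of $K^{-1}\mathbb Z^d$ with maximum norm at most $(2^k-1)/K$. The path sums now include $K^{-1}\mathbb Z^d\cap rB$, and their norms are at most $r+6\delta\sqrt d\le r+\tau$.

*Returning to the original grid.* Replace each node $v$ by the nodes $(v,a)$, where $a\in K^{-1}\mathbb Z^d\cap[0,1)^d$. Replace an edge from $v$ to $v'$ with label $x$ by the edges

$$(v,a)\longrightarrow\bigl(v',\,a+x-\lfloor a+x\rfloor\bigr)\quad\text{with labels }\lfloor a+x\rfloor,$$

where the floor is taken coordinatewise. Use the copies of the source and sink with $a=0$. The new path sums are exactly the old path sums that belong to $\mathbb Z^d$, so (16) holds.

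The size is at most $K^d(s+3dk)$, with $k\le C\log(2+s+\tau)$. If $K=1$, this is bounded by (17). If $K>1$, then $\delta<s$ and $K\le2s/\delta$, so the size is at most $C\tau^{-d}s^{d+1}$. This is also bounded by (17). □

## 4 Evaluation of the filter and its sensitivities

Consider a network of size $s$ from Theorem 2. Let the design domain $\Omega\subset\mathbb Z^d$ be a box with $n$ elements and side lengths at least $r$. At the source, use the field $f(\rho)$ extended by zero outside $\Omega$. At every other node $v$, compute

$$y_v(i)=\sum_{e:\,v'\to v}y_{v'}(i+x_e), \tag{18}$$

where $x_e$ is the label of the edge $e$. If $a_k$ is the number of paths with sum $k$, the sink holds $\sum_{j\in\Omega}a_{j-i}f(\rho_j)$. One preliminary run on the indicator function of $\Omega$ gives the row sums. Dividing by them and applying $f^{-1}$ yields the $fW$-mean filter with weights

$$w_{ij}=\frac{a_{j-i}}{\sum_{l\in\Omega}a_{l-i}}.$$

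These weights are positive exactly when $j-i\in\mathcal N$.

The sums along paths from a node $v$ to the sink lie in a translate of $\mathcal N$. Hence $y_v$ is needed at no more than $|\Omega+\mathcal N|=O(n)$ points, and the filter takes $O(sn)$ additions. For fixed $\tau$, this is $n\,2^{O(\sqrt{\log r})}$.

Sensitivities require multiplication by $W^T$ (Hägg and Wadbro 2017, Section 4.2). This has the same order of cost: divide by the row sums and run the network with all labels negated.

*Remark 2* If $f>0$, as for the harmonic and exponential filters, then (18) involves no cancellation. With unit round-off $\mathrm u$ and no overflow or underflow, each sum has relative error at most $(1+\mathrm u)^s-1$, regardless of the range of the values $f(\rho_j)$.

*Remark 3* Replacing the sums in (18) by maxima, and the padding by $-\infty$, gives the exact dilation over $\mathcal N$. For smooth means the unequal weights matter. There are at most $2^s$ paths, so each positive weight is at least $2^{-s}$. For $f(x)=e^{\beta x}$ with $\beta>0$, the filter therefore differs from the dilation by at most $s\ln2/\beta$. This is weaker than the bound $\ln|\mathcal N|/\beta$ for equal weights.

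## 5 Concluding summary

For a ball of radius $r$ and a fixed tolerance, every ordinary cascade has size $\Omega(\sqrt r)$ as a network, and nesting cascades and unions does not remove this bound. Reusing intermediate fields reduces the size to $2^{O(\sqrt{\log r})}$ in every fixed dimension. No translation-invariant network of shifts and additions improves on this, except in the constant of the exponent.

The constants in the construction are large, and we make no claim of a gain at the radii used in current computations. The lower bounds do not cover algorithms that subtract, branch on the data, or treat different elements differently. We leave open whether a subpolynomial size is possible with equal weights, or for the exact digital ball $\mathbb Z^d\cap rB$.
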